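# The Price of Sparse Flexibility in Parallel Server Systems: An Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel server system with $m$ customer types and $n$ servers, $N=m+n$ flexibility edges match full flexibility in the heavy-traffic limit. Varma and Maguluri showed that a greatest common divisor condition on the rates decides whether one edge can be saved. We show that before the limit, the same condition decides whether polynomially many edges must be added.

We study many copies of an arbitrary fixed list of rates, with Poisson arrivals, exponential work, and MaxWeight scheduling with waiting times as weights (collaborative first-come-first-served). For every load $1-\epsilon\ge1/2$ and every budget of $N-1+k$ edges with $1\le k\le N$, we determine up to constant factors the least excess queue length over all flexibility graphs. If the condition holds, a spanning tree is order-optimal, and its mean delay has order $\log(1/\epsilon)$ when $N\ge1/\epsilon$. If it fails, the best delay in this range has order $\epsilon^{-1/3}$ for all $k\le N\epsilon^{2/3}$. The optimal designs are explicit and do not depend on the load. The same law holds for queue-length MaxWeight under Brownian demand with equal variances.

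## 1 Introduction

A parallel server system consists of customer types $\mathcal I=[m]$, servers $\mathcal J=[n]$, and a flexibility graph $\mathcal E\subseteq\mathcal I\times\mathcal J$ that records who can serve whom. An edge stands for a skill to be taught or a plant to be tooled, so edges are expensive.

Let $N=m+n$, and let $\nu$ and $\mu$ be the demand and service rates at full load. Shi et al. (2019) showed that $N$ edges suffice for complete resource pooling (CRP). Under CRP, MaxWeight matches full flexibility as the load $1-\epsilon$ tends to one. Varma and Maguluri (2021) showed that $N-1$ edges suffice exactly when $\sum_i\nu_i\ge(N-1)\,\mathrm{GCD}(\nu,\mu)$.

These results fix the system and then let $\epsilon\downarrow0$. In that limit all CRP graphs are equally good, and the arithmetic of the rates is worth a single edge. The designer of a large system, however, faces a given load. This leads to three questions.

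- **Q1.** Which features of a graph control its delay at a given load, uniformly in its size?
- **Q2.** What is the least delay that $N-1+k$ edges can buy?
- **Q3.** Which graphs attain it?

### 1.1 Main Contribution

We answer these questions for systems made of many copies of a fixed list of rates, under the two versions of MaxWeight named in the abstract. Call such a system *fine* if $\sum_i\nu_i\ge N\,\mathrm{GCD}(\nu,\mu)$, and *coarse* otherwise. With two or more copies, the coarse systems are exactly those for which Varma and Maguluri need the extra edge.

**Analysis at a given load.** The steady state can be written as a random surface above a wall. We prove two inequalities for it. One bounds delay from below through a Dirichlet energy on the graph. The other bounds delay from above through the oscillation of a surface attached to the transportation polytope.

**Transportation polytope.** In a fine system the polytope has a vertex whose support is a tree of logarithmic depth. In a coarse system, integrality forces every sparse graph to contain either many nearly isolated pieces or many long strands.

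**The design law.** Theorem 1 combines these facts into matching upper and lower bounds, including the logarithmic factors. Some consequences are tabulated below.

| | Fine | Coarse |
|---|---|---|
| Edges needed for CRP (known) | $N-1$ | $N$ |
| Best mean delay with $N$ edges, for $N\ge1/\epsilon$ | $\Theta(\log(1/\epsilon))$ | $\Theta(\epsilon^{-1/3})$ |
| Best excess queue with $N$ edges, as $\epsilon\downarrow0$ | $\Theta(N\log N)$ | $\Theta(N^{3/2})$ |
| Budget that asymptotically matches full flexibility at $\epsilon=N^{-\alpha}$, $1<\alpha<3/2$ | $k=0$ | $k\gg N^{3-2\alpha}\log N$ |

### 1.2 Literature Review

#### 1.2.1 Scheduling in Parallel Server Queues

Stolyar (2004) proved heavy-traffic optimality of MaxWeight under CRP. For first-come-first-served (FCFS), heavy-traffic limits of fixed systems appear in Afèche et al. (2022) and Cardinaels et al. (2022).

We start from the product form of Gardner et al. (2016). Our Lemma 1 only rewrites its usual aggregation by first occurrences; see Adan and Weiss (2014) and Gardner and Righter (2020). Bonald et al. (2017) isolated the excess over full pooling and gave recursions to compute it on given graphs.

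Geometric lower bounds for load balancing with bounded degrees, analogous to our Proposition 3, are due to Goldsztajn and Ferragut (2025). For balls and bins on a cycle, Okechukwu (2026) proved a square-root lower bound for local monotone rules. Bansal and Feldheim (2022) showed that global rules do much better there.

#### 1.2.2 Process Flexibility

Sparse design goes back to Jordan and Graves (1995). Trade-offs between edges and performance are known for single-period models (Chen et al. 2015, Li et al. 2026). For queues, Tsitsiklis and Xu (2017) obtain vanishing delay using expanders of growing degree.

The closest works are Shi et al. (2019) and Varma and Maguluri (2021). Our rings are periodic chains of the kind used by the former, and our switching step is taken from Algorithm 1 of the latter. We know of no earlier result that gives the optimal order of delay over all graphs with a prescribed near-minimal number of edges.

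#### 1.2.3 Random Surfaces

A cube-root law for a single random walk above a wall is well known (Hryniv and Velenik 2004). The issue here is whether some other graph can avoid it. The two-sided shift in the proof of Proposition 1 adapts the Mermin–Wagner argument in the form given by Pfister (1981).

### 1.3 Outline of the Paper

Section 2 presents the model and answers Q1. Section 3 answers Q2, and Section 4 answers Q3. Section 5 concludes. The remaining proofs are in the appendices.

### 1.4 Notation

We write $\Gamma(\cdot)$ for neighborhoods in the graph. For a vertex set $A$, the sums $\lambda(A)$ and $\nu(A)$ run over its types, and $\mu(A)$ runs over its servers. Let $y^\pm=\max\{\pm y,0\}$ and $\operatorname{osc}(t)=\max_it_i-\min_it_i$.

The GCD of positive reals is the largest number of which they are all integer multiples, or $0$ if there is none. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They never depend on $N$, $k$ or $\epsilon$.

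## 2 Parallel Server Queues

### 2.1 Model

All rates are positive, $\sum_i\nu_i=\sum_j\mu_j=\Lambda$, and $0<\epsilon\le1/2$. Customers of type $i$ arrive as a Poisson process of rate $\lambda_i=(1-\epsilon)\nu_i$, independently across types. Each brings an independent exponential amount of work with mean one.

Server $j$ works at rate $\mu_j$ on the oldest compatible customer, and the rates of servers that share a customer add. This is MaxWeight with head-of-line waiting times as weights. Its stationary queue lengths have the same law as under balanced fairness and under cancel-on-completion redundancy with independent exponential copies (Bonald et al. 2017).

The system is stable if and only if $\lambda(A)<\mu(\Gamma(A))$ for all nonempty $A\subseteq\mathcal I$. In that case, the stationary probability that the customers present have types $(c_1,\dots,c_b)$, oldest first, is

$$\frac1Z\prod_{s=1}^b\frac{\lambda_{c_s}}{\mu(\Gamma(\{c_1,\dots,c_s\}))};\tag{1}$$

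see Gardner and Righter (2020, Theorem 3.3).

Let $Q(\mathcal E,\epsilon)$ be the mean number of customers, with $Q=\infty$ for an unstable system. Full flexibility gives an M/M/1 queue, so we define the *excess*

$$\Delta(\mathcal E,\epsilon)=Q(\mathcal E,\epsilon)-\frac{1-\epsilon}{\epsilon}.$$

### 2.2 Analysis with a Given Flexibility Graph

For $t\in\mathbb R^m$ let $M_j(t)=\max_{i\in\Gamma(j)}t_i$, with $M_j=-\infty$ for an isolated server. For a stable system, let $T\in\mathbb R^m$ have density proportional to $e^{-F}$, where

$$F(t)=\sum_j\mu_jM_j(t)^+-\langle\lambda,t\rangle .$$

Put $w_j=\mathbb E[M_j(T)^+]$ and $p_j=\mathbb P[M_j(T)\le0]$.

**Lemma 1.** *List the types present in steady state in the order of their oldest customers. This list has the same law as the indices of the positive coordinates of $T$, ordered by decreasing value. Moreover,*

$$Q=m+\mathbb E\langle\lambda,T\rangle=\sum_j\mu_jw_j .$$

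Thus $p_j$ is the probability that server $j$ is idle, and $\sum_j\mu_jp_j=\epsilon\Lambda$.

**Lemma 2.** *For every graph, $\Delta(\mathcal E,\epsilon)$ is nonnegative and nonincreasing in $\epsilon$.*

The next result says that short waits at a server force idleness nearby. For $a\in[0,1]^m$, let $\bar a_j$ and $\underline a_j$ be the largest and smallest values of $a$ on $\Gamma(j)$. Summing over non-isolated servers, define

$$D(a)=\sum_j\mu_j\lambda(\Gamma(j))(\bar a_j-\underline a_j)^2,\qquad U(a)=\sum_j\mu_jp_j\bar a_j .$$

**Proposition 1.** *Consider any stable system, a non-isolated server $j_0$, and $a\in[0,1]^m$ equal to one on $\Gamma(j_0)$. With $y=2w_{j_0}+1/\mu_{j_0}$,*

$$y\,U(a)\ge\tfrac1{25}\exp\left(-2y^2D(a)\right).$$

### 2.3 Connections to the Transportation Polytope

A *feasible assignment* is a matrix $x\ge0$ supported on $\mathcal E$, with row sums $\nu$ and column sums $\mu$. For any such $x$,

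$$H(t):=\sum_j\mu_jM_j(t)-\langle\nu,t\rangle=\sum_{(i,j)\in\mathcal E}x_{ij}\,(M_j(t)-t_i).\tag{2}$$

The function $H$ is convex, positively homogeneous, and unchanged by adding a constant to $t$. The CRP condition, $\nu(A)<\mu(\Gamma(A))$ for $\emptyset\ne A\subsetneq\mathcal I$ with no isolated server, is equivalent to $H(t)>0$ for all nonconstant $t$.

Under CRP, let $\Phi$ have density proportional to $e^{-H}$ on $\mathbb R^m$ modulo constants. We call it the *free surface*. It does not depend on $\epsilon$. Define

$$S(t)=\sum_i\nu_i\Big(t_i-\min_{i'}t_{i'}\Big),\qquad G(\epsilon)=-\log\mathbb E\,e^{-\epsilon S(\Phi)}.$$

**Proposition 2.** *Under CRP, $\Delta(\mathcal E,\epsilon)\le m+G(\epsilon)/\epsilon$. Moreover, for every $h>0$,*

$$\frac{G(\epsilon)}\epsilon\le\min\left\{\Lambda\,\mathbb E\operatorname{osc}(\Phi),\ \ \Lambda h+\frac1\epsilon\log\frac1{\mathbb P[\operatorname{osc}(\Phi)\le h]}\right\}.\tag{3}$$

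### 2.4 Goal of the Paper

Fix a *base*: positive real vectors $\nu^0\in\mathbb R^{m_0}$ and $\mu^0\in\mathbb R^{n_0}$ with common sum $\Lambda_0$. Let $N_0=m_0+n_0$ and $g=\mathrm{GCD}(\nu^0,\mu^0)$. The base is *fine* if $\Lambda_0\ge N_0g$, and *coarse* otherwise.

The system consists of $r$ copies of the base, so $N=rN_0$. Any type may be joined to any server. Our goal is to determine

$$\Delta^\star(k,\epsilon)=\min\{\Delta(\mathcal E,\epsilon):|\mathcal E|\le N-1+k\}.$$

The minimum includes disconnected graphs, graphs of unbounded degree, and graphs chosen with knowledge of $\epsilon$.

## 3 Sparse Near-Optimal Systems

### 3.1 Clean Slate Design

Define

$$\ell=\min\left\{\frac Nk,\epsilon^{-2/3}\right\},\qquad h_0=\log\min\left\{N,\frac1\epsilon\right\},\qquad h_1=\sqrt{\ell\,\log\left(2\min\left\{k,\frac1{\epsilon\ell^{3/2}}\right\}\right)} .$$

**Theorem 1.** *For every base there is $r_0$ such that the following hold for all $r\ge r_0$, $1\le k\le N$ and $0<\epsilon\le1/2$, with constants depending only on the base.*

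*(a) If the base is fine, then $\Delta^\star(k,\epsilon)\asymp Nh_0$. One spanning tree attains this order for all $k$ and $\epsilon$.*

*(b) If the base is coarse, then $\Delta^\star(k,\epsilon)\asymp N(h_0+h_1)$. For each $k$, one graph of bounded degree attains this order for all $\epsilon$.*

For example, suppose all types have rate $a$ and all servers have rate $b$, for coprime integers $a,b$. The base has $b$ types and $a$ servers, and it is fine exactly when $ab\ge a+b$, that is, when $a,b\ge2$. Three products for every two plants is therefore a fine system. One or two products per plant is a coarse one.

**Corollary 1.** *In Theorem 1, suppose $N\ge1/\epsilon$ and $k\le N\epsilon^{2/3}$. The least mean sojourn time has order $\log(1/\epsilon)$ for a fine base and order $\epsilon^{-1/3}$ for a coarse base.*

This follows from Little's law.

**Corollary 2.** *Let $r\to\infty$ with $\epsilon N\log N\to0$. For a fine base, $N-1$ edges give $\epsilon Q\to1$, as full flexibility does. For a coarse base and $1\le k\le N$, this is possible with $N-1+k$ edges if and only if*

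$$\frac{N^3\epsilon^2\log(2k)}{k}\to0 .$$

*Proof.* Since $\epsilon Nh_0\to0$, only $\epsilon Nh_1$ matters. If $\epsilon k(N/k)^{3/2}\le1$, then $(\epsilon Nh_1)^2$ equals the displayed quantity. Otherwise both are at least $\log2$. ∎

The lower bound in part (a) holds regardless of arithmetic.

**Proposition 3.** *If all rates lie in $[1/K,K]$ and $|\mathcal E|\le2N$, then $Q\ge cN\log(1/\epsilon)$, where $c=c(K)$.*

#### 3.1.1 Proof of Theorem 1

The upper bounds follow from Proposition 2 and the designs of Propositions 4 and 5 below. For the lower bounds, fix a graph within the budget.

Let $\epsilon'=\max\{\epsilon,1/N\}$. By Lemma 2 and Proposition 3, for large $N$,

$$\Delta(\mathcal E,\epsilon)\ge cN\log(1/\epsilon')-1/\epsilon'\ge\tfrac c2Nh_0 .$$

Now let the base be coarse. Rescale time so that $g=1$, which leaves $Q$ unchanged. Theorem 2 below then applies with $\delta=0$ and gives $Q\ge cNh_1$.

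Let $\epsilon_1=Bk^{1/2}N^{-3/2}$ for a large constant $B$. For large $N$ we have $\epsilon_1\le1/2$. If $\epsilon\ge\epsilon_1$, checking the two possible values of $\ell$ shows that $1/\epsilon\le B^{-2/3}N\sqrt\ell$. Hence $\Delta\ge\frac c2Nh_1$.

If $\epsilon<\epsilon_1$, then $\Delta(\mathcal E,\epsilon)\ge\Delta(\mathcal E,\epsilon_1)$. At $\epsilon_1$ we have $\ell\ge B^{-2/3}N/k$ and $1/(\epsilon_1\ell^{3/2})\ge\max\{1,k/B\}$. Therefore

$$h_1(\epsilon_1)\ge c\sqrt{(N/k)\log(2k)}\ge c\,h_1(\epsilon).$$

This completes the proof. ∎

### 3.2 Robustness of the Obstruction

The polynomial lower bound needs neither replication nor exact integrality.

**Theorem 2.** *Fix $K\ge1$ and $\gamma\in(0,1)$. Suppose every rate is within $\delta\le1/2$ of an integer in $[1,K]$, and $\Lambda\le(1-\gamma)N$. Let $1\le k\le N$, $\eta=\epsilon+\delta$ and $\ell=\min\{N/k,\eta^{-2/3}\}$. Every graph with at most $N-1+k$ edges satisfies*

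$$Q\ge cN\sqrt{\ell\,\log\frac2{\eta\ell^{3/2}}},\qquad c=c(K,\gamma).$$

The idea is that an edge which cuts off a small tree carries a nearly integer flow. The total flow is too small for all edges to carry a full unit. So either many edges carry almost nothing, or many vertices survive the removal of small trees. With few extra edges, the survivors form long strands, where Proposition 1 applies.

### 3.3 Queue Lengths as Weights

Varma and Maguluri weight queues by their lengths. The Brownian version of their model, with a common variance $\sigma^2>0$, is

$$dq=(\lambda-s)\,d\tau+\sigma\,dB+du,\qquad q\ge0 .$$

Here $B$ is a standard Brownian motion in $\mathbb R^m$, and $s$ maximizes $\langle q,s\rangle$ over the feasible service vectors. The unused service $u_i$ increases only when $q_i=0$.

Let $\bar q$ be stationary. The heavy-traffic value of $\mathbb E\langle\nu,\bar q\rangle$ under CRP is $\sigma^2/(2\epsilon)$, so we set

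$$\Delta^{B}(\mathcal E,\epsilon)=\frac2{\sigma^2}\,\mathbb E\langle\nu,\bar q\rangle-\frac1\epsilon ,$$

with $\Delta^B=\infty$ when the stability condition fails.

**Theorem 3.** *Theorem 1 holds with $\Delta^B$ in place of $\Delta$, and with the same graphs.*

## 4 Efficient Algorithms for System Design

For a fixed base, both constructions take time linear in $N$.

### 4.1 Fine Systems

Take edges $(i,j)$ and $(i',j')$ in different trees of the support of an assignment, with flows $x_{ij}>x_{i'j'}$. A *switch* subtracts $x_{i'j'}$ from both and places that amount on $(i,j')$ and on $(i',j)$. It preserves feasibility and merges the two trees into one. The four endpoints then form a path.

**Lemma 3.** *Any positive number of copies of a fine base has a feasible assignment whose support is a spanning tree and whose positive flows are not all equal.*

*Proof.* We follow Varma and Maguluri. Vertices of the transportation polytope are supported on forests, so choose an assignment supported on a forest with the fewest components. If all its flows equal $f$, then $f$ divides every rate. This gives $0<f\le g$ and $\Lambda\le(N-1)g$, contrary to fineness. So the flows are not all equal. If the forest were disconnected, two edges in different components would have different flows, and a switch would merge those components. ∎

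**Algorithm 1 (shallow tree).**

1. Apply Lemma 3 to two copies of the base and call the resulting tree a block. It has at least three edges.
2. Let $e_0$ be an edge whose flow value is least frequent. Choose two edges $e_1,e_2$ whose flows differ from that of $e_0$.
3. Number $\lfloor r/2\rfloor$ blocks in heap order, so that block $u$ has children $2u$ and $2u+1$ when these exist. Switch $e_1$ and $e_2$ of each block with $e_0$ of its two children.
4. If $r$ is odd, apply Lemma 3 to the remaining copy. Switch $e_1$ of the last block with an edge of that copy having a different flow.

**Proposition 4.** *For a fine base and $r\ge2$, Algorithm 1 returns a CRP spanning tree of bounded degree with $G(\epsilon)/\epsilon\le CNh_0$.*

### 4.2 Coarse Systems

For $L\ge4$, the *ring* $\mathcal C_L$ on $L$ copies of the base is built as follows. Partition a circle of length $L\Lambda_0$ periodically into arcs of lengths $\nu^0_i$. Partition it again, periodically, into arcs of lengths $\mu^0_j$, rotated so that no endpoints coincide. Join $i$ and $j$ when their arcs overlap.

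The overlap lengths form a feasible assignment. The graph is connected and has exactly $LN_0$ edges. Every server has degree at most $m_0+1$.

To *glue* two disjoint graphs at servers $j$ and $j'$, give both servers the neighborhood $\Gamma(j)\cup\Gamma(j')$.

**Algorithm 2 (tree of rings).**

1. Let $\kappa=\lfloor k/(8N_0)\rfloor$. If $\kappa=0$, return $\mathcal C_r$.
2. Form $\kappa$ rings $\mathcal C_4$, called hubs, and number them in heap order.
3. Divide the remaining copies as evenly as possible into $\kappa$ rings, called petals.
4. Glue each hub to its children and to one petal, using no server twice.

Since $\kappa\le r/8$, each petal has at least four copies. For $\kappa\ge1$ the gluings add at most $4N_0\kappa\le k-1$ edges, so the budget is respected.

**Proposition 5.** *For any base, $r\ge4$ and $1\le k\le N$, Algorithm 2 returns a CRP graph of bounded degree with $G(\epsilon)/\epsilon\le CN(h_0+h_1)$.*

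## 5 Conclusion and Future Work

For replicated systems under two versions of MaxWeight, we found the order of the least excess queue at every load above one half and every sparse budget. The divisibility condition that costs one edge in the heavy-traffic limit separates logarithmic from polynomial delay before the limit.

Our lower bounds concern these policies, and we do not claim them for all scheduling rules. Our proofs also use an explicit stationary law, so they do not cover the discrete-time model with general arrivals. That extension remains open. It is also open whether the optimal designs can be nested, so that a growing budget never requires removing an edge.

## Appendix A: Analysis at a Given Load

### A.1 Proof of Lemma 1

Fix distinct types $i_1,\dots,i_b$, and let $A_s=\{i_1,\dots,i_s\}$. Sum the products in (1) over all words whose types first appear in this order. The geometric series give

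$$\prod_{s=1}^b\frac{\lambda_{i_s}}{\mu(\Gamma(A_s))-\lambda(A_s)}.\tag{4}$$

Next integrate $(\prod_i\lambda_i)e^{-F}$ over the region where $t_{i_1}>\dots>t_{i_b}>0$ and all other coordinates are nonpositive. Each nonpositive coordinate contributes $1/\lambda_i$. The $s$th gap in the sequence $t_{i_1},\dots,t_{i_b},0$ enters $F$ with coefficient $\mu(\Gamma(A_s))-\lambda(A_s)$. So the integral also equals (4). This proves the first claim, and shows that

$$Z(\lambda,\mu)=\Big(\prod_i\lambda_i\Big)\int e^{-F(t)}\,dt.\tag{5}$$

By (1), $Q$ is the derivative of $\log Z(s\lambda,\mu)=\log Z(\lambda,\mu/s)$ at $s=1$. Differentiating (5) in these two ways gives the two formulas. ∎

### A.2 Proof of Lemma 2

Let $\rho=1-\epsilon$ and write $Z=\sum_bz_b\rho^b$, grouping words by length. Appending type $i$ to a word multiplies its coefficient by at least $\nu_i/\Lambda$. Hence $z_{b+1}\ge z_b$.

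So $\tilde Z(\rho)=(1-\rho)Z$ is a power series with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing in $\log\rho$. The derivative with respect to $\log\rho$ is $\Delta$. Finally, increasing $\epsilon$ preserves stability. ∎

### A.3 Proof of Proposition 1

Omit isolated servers, and write $F=F_0+V$ with

$$F_0(t)=\sum_j\mu_jM_j(t)-\langle\lambda,t\rangle,\qquad V(t)=\sum_j\mu_jM_j(t)^- .$$

Let $B_\pm=F_0(T\pm ya)-F_0(T)$. By convexity, $B_++B_-\ge0$.

**Step 1 (cost of a shift).** Given the other coordinates, $T_i$ has a density $e^{\lambda_is}\psi(s)$ with $\psi$ nonincreasing. Integrating over $(-\infty,s]$ shows that this density is at most $\lambda_i$.

Put $d_j=y(\bar a_j-\underline a_j)$. The quantity $M_j(T+ya)+M_j(T-ya)-2M_j(T)$ is at most $d_j$. It vanishes unless the two largest coordinates on $\Gamma(j)$ differ by less than $d_j$. In that event, some $T_i$ lies within $d_j$ below the maximum of the others, so the event has probability at most $d_j\lambda(\Gamma(j))$. Hence

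$$\mathbb E[B_++B_-]\le y^2D(a).$$

Since $V(T+ya)\le V(T)$, we also have

$$\mathbb E[(B_+)^-]\le\mathbb E\,e^{-B_+}\le\mathbb E\,e^{F(T)-F(T+ya)}=1 .$$

It follows that $\mathbb E[(B_-)^+]\le1+y^2D(a)$.

**Step 2 (shifting into the wall).** Let $u(t)=\sum_j\mu_j\bar a_j\mathbf 1\{M_j(t)\le0\}$ and $v(s)=V(T-sa)-V(T)$. Then $0\le v'(s)\le u(T-sa)$ for almost every $s$. For $0\le s\le y$, a change of variables and the convexity of $F_0$ give

$$U(a)=\mathbb E\big[u(T-sa)\,e^{F(T)-F(T-sa)}\big]\ge\mathbb E\big[u(T-sa)\,e^{-v(s)}e^{-(B_-)^+}\big].$$

Integrating over $s$ yields

$$yU(a)\ge\mathbb E\big[(1-e^{-v(y)})\,e^{-(B_-)^+}\big].$$

The event $\{M_{j_0}(T)\le2w_{j_0}\}$ has probability at least $1/2$. On it, $v(y)\ge\mu_{j_0}(y-M_{j_0}(T)^+)\ge1$. Jensen's inequality conditional on this event gives

$$yU(a)\ge\tfrac12(1-e^{-1})\,e^{-2-2y^2D(a)}\ge\tfrac1{25}e^{-2y^2D(a)} .\qquad∎$$

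### A.4 Proof of Proposition 2

We have $F=H+\epsilon\langle\nu,\cdot\rangle+V$. Write $t=\phi+(s-\min_i\phi_i)\mathbf 1$ with $\phi_1=0$. By (5),

$$\tilde Z(\rho)=\rho^m\Big(\prod_i\nu_i\Big)\int e^{-H(\phi)-\epsilon S(\phi)}\left(\epsilon\int_{\mathbb R}e^{-\epsilon\Lambda s-V(t)}\,ds\right)d\phi .$$

For $s\ge0$ we have $V=0$, so this range contributes $1/\Lambda$ to the inner bracket. For $s<0$ we have $V\ge\Lambda(|s|-\operatorname{osc}\phi)^+$, so this range contributes at most

$$\epsilon\,e^{\epsilon\Lambda\operatorname{osc}\phi}(\operatorname{osc}\phi+2/\Lambda).$$

Under CRP, $H$ is at least a positive multiple of $\operatorname{osc}$. Dominated convergence therefore gives $\tilde Z(1-)=\Lambda^{-1}(\prod_i\nu_i)\int e^{-H}$. Keeping only $s\ge0$ gives

$$\tilde Z(\rho)\ge\rho^m\,\tilde Z(1-)\,e^{-G(\epsilon)}.$$

By the convexity established in A.2,

$$\Delta\log(1/\rho)\le\log\big(\tilde Z(1-)/\tilde Z(\rho)\big)\le m\log(1/\rho)+G(\epsilon).$$

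Since $\log(1/\rho)\ge\epsilon$, the first claim follows. For (3), use $S\le\Lambda\operatorname{osc}$, and either apply Jensen's inequality or restrict the expectation to $\{\operatorname{osc}\Phi\le h\}$. ∎

## Appendix B: Lower Bounds for All Designs

Throughout this appendix we may assume stability. Let $\bar x_{ij}$ be the mean service rate that server $j$ gives to type $i$. The total flow is then $\lambda_i$ at type $i$, and $\mu_j(1-p_j)$ at server $j$.

### B.1 Proof of Proposition 3

Lowering the coordinates in $\Gamma(j)$ by $y\ge0$ multiplies the density of $T$ by at least $e^{-y\lambda(\Gamma(j))}$. Taking $y=2w_j$ gives

$$p_j\ge\tfrac12e^{-2w_j\lambda(\Gamma(j))}.$$

We have $m\asymp n\asymp N$ and $\sum_j\mu_jp_j=\epsilon\Lambda$. So at least half of the servers have both degree at most $C$ and $p_j\le C\epsilon$. For $\epsilon$ below a constant, these servers have $w_j\ge c\log(1/\epsilon)$, and Lemma 1 gives the claim.

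For larger $\epsilon$, type $i$ is present with probability at least $\lambda_i/\mu(\Gamma(i))$. Half of the types have bounded degree, so $Q\ge cN$. ∎

### B.2 Nearly Isolated Sets

For a vertex set $A$, let $q_A$ be the stationary number of customers whose types lie in $A$. Let the *leakage* $\beta(A)$ be $\sum_{j\in A}\mu_jp_j$ plus the total flow on edges with exactly one end in $A$.

**Lemma 4.** $6\beta(A)\,(1+\mathbb Eq_A)\ge\lambda(A)$.

*Proof.* Let $d$ be the current total service rate of the types in $A$. The mean of $(\mu(A)-d)^+$ is at most the idle capacity of the servers in $A$ plus their flow to outside types. Also, $\lambda(A)-\mu(A)$ is at most the flow from types in $A$ to outside servers. Hence $\mathbb E(\lambda(A)-d)^+\le\beta(A)$.

For $s>0$, the stationary drift of $e^{-sq_A}$ is zero. This gives

$$\lambda(A)(1-e^{-s})\,\mathbb Ee^{-sq_A}=\mathbb E\big[(\lambda(A)-d)e^{-sq_A}\big]\le\beta(A).$$

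Take $s=1/(1+\mathbb Eq_A)$. Then $1-e^{-s}\ge s/2$ and $\mathbb Ee^{-sq_A}\ge1/e$. ∎

### B.3 Proof of Theorem 2

Let $\xi=1/(\eta\ell^{3/2})\ge1$. We must show that $Q\ge cN\sqrt{\ell\log(2\xi)}$. If $\ell$ is bounded, this follows from Proposition 3. So assume that $\ell$ exceeds a large constant depending on $K$ and $\gamma$.

Put $\theta=\eta\ell\le\ell^{-1/2}\le\gamma/2$. Since $1/\theta=\xi\sqrt\ell\ge\sqrt{\ell\log(2\xi)}$, we are done whenever

$$Q+N\ge cN/\theta.\tag{6}$$

**Step 1 (peeling).** For each vertex $v$, let $z_v$ be its rate ($\nu_v$ or $\mu_v$), minus its total flow, plus $\delta$. The flow at $v$ is within $z_v$ of the integer approximating its rate. Also,

$$\sum_vz_v=2\epsilon\Lambda+\delta N\le2\eta N .$$

Give $v$ the weight $1+z_v/\eta$, so that the total weight is at most $3N$.

Repeatedly delete a vertex whose current degree is at most one and whose current weight is at most $\ell$. If it has a neighbor, transfer its weight to that neighbor, its *parent*, and call the deleted edge *pendant*. If it has none, an entire component has been deleted, which we call *small*. The remaining graph is the *core*.

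A pendant edge cuts off a tree of weight at most $\ell$, on which the $z_v$ sum to at most $\theta$. By flow conservation, its flow is within $\theta$ of an integer. Call it *weak* if its flow is at most $\theta$, and *strong* otherwise. Strong edges carry at least $1-\theta$, so their number is at most

$$\frac{\Lambda}{1-\theta}\le(1-\gamma/2)N.\tag{7}$$

**Step 2 (nearly isolated pieces).** In a small component $A$, the integers approximating the type rates and those approximating the server rates have the same sum, because the sums differ by at most $\theta<1$. Hence $|A|\le4\nu(A)$, and

$$\beta(A)=\mu(A)-\lambda(A)\le\epsilon\nu(A)+\delta|A|\le8\eta\lambda(A).$$

Lemma 4 gives $1+\mathbb Eq_A\ge1/(48\eta)$. If there are at least $N/\ell$ small components, then (6) holds. So assume there are fewer.

For each deleted vertex that has no parent or has a weak parent edge, form a *cluster*. It consists of that vertex and the descendants it reaches through strong edges. Clusters are disjoint, and every edge leaving a cluster is weak. Their total leakage is therefore at most $\epsilon\Lambda+2\theta N\le3\theta N$.

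Every cluster satisfies $1+\mathbb Eq_A\ge1/(24\beta(A))$. If it contains a type, this follows from Lemma 4. Otherwise it is a single server and $\beta(A)\ge1/2$. If there are at least $\gamma N/4$ clusters, the Cauchy–Schwarz inequality gives (6). So assume there are fewer.

Each deleted vertex either starts a cluster or has a strong parent edge. By (7), the core has at least $\gamma N/4$ vertices.

**Step 3 (long strands).** In the core, the number of edges exceeds the number of vertices by at most $k+N/\ell\le2N/\ell$. A core vertex of degree at most one has weight above $\ell$, so there are at most $3N/\ell$ of them.

Call a core vertex *special* if its core degree is not two. The two preceding bounds give $\sum(\deg-2)^+\le10N/\ell$ over the core. Thus there are at most $13N/\ell$ special vertices, with total core degree at most $33N/\ell$.

Let $s=\lfloor\gamma\ell/600\rfloor$, and measure distances in the core. The number of vertices within distance $s+1$ of a special vertex is at most

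$$\big(13+33(s+1)\big)N/\ell\le\gamma N/8 .$$

Call a core server *regular* if no special vertex lies within distance $s$ of it. Each core vertex not counted in the display is a regular server or is adjacent to one. So there are at least $\gamma N/24$ regular servers.

Let $\Omega(j)$ be the total weight, after peeling, of the core ball of radius $s$ around $j$. The ball of a regular server contains only vertices of core degree two. Each core vertex therefore lies in at most $2s+1$ such balls. By averaging, at least $\gamma N/48$ regular servers have $\Omega(j)\le C\ell$.

**Step 4 (test functions).** Fix one of these servers, $j_0$. On the core, set

$$\alpha(v)=\min\left\{1,\frac{(s-\operatorname{dist}(v,j_0))^+}{s-1}\right\}.$$

Give each deleted vertex the value of its ancestor in the core, or zero if it has none. Let $a$ be the restriction of $\alpha$ to the types. Then $a=1$ on $\Gamma(j_0)$.

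A server has $\bar a_j>0$ only if it lies in the ball or descends from it. Since $\mu_jp_j\le z_j$, we get $U(a)\le\eta\,\Omega(j_0)\le C\eta\ell$.

Only core servers in the ball have $\bar a_j\ne\underline a_j$, and for them the difference is at most $2/(s-1)$. The original degree of such a server is at most twice its weight. Hence $D(a)\le C\Omega(j_0)/s^2\le C/\ell$.

Let $\zeta=(2w_{j_0}+1/\mu_{j_0})/\sqrt\ell$. Proposition 1 gives $\zeta e^{C\zeta^2}\ge c\xi$, and so $\zeta\ge c\sqrt{\log(2\xi)}$. Since $\ell$ is large, $w_{j_0}\ge c\sqrt{\ell\log(2\xi)}$. Summing over these servers and applying Lemma 1 completes the proof. ∎

## Appendix C: Analysis of the Designs

We use the following standard bound.

**Lemma 5.** *Consider a rooted tree of bounded degree and depth $d$. Suppose its vertices carry independent nonnegative variables with a uniformly bounded exponential moment. The largest sum along a path from the root has mean at most $C(d+1)$.*

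*Proof.* There are at most $e^{C(d+1)}$ such paths, and each sum $\Sigma$ has $\mathbb Ee^{c\Sigma}\le e^{C(d+1)}$. Bound the exponential of the maximum by the sum of the exponentials, and apply Jensen's inequality. ∎

### C.1 Proof of Proposition 4

Each switch joins two different trees, and no edge is switched twice. The result is a spanning tree of bounded degree. Its flows are positive and lie in a finite set determined by the base. By (2), CRP holds.

Root the tree at a type in block 1, and set $\Phi=0$ there. For each server $j$, let $Y_j$ be the vector of differences of $\Phi$ between its children and its parent. By (2), these vectors are independent. They have finitely many possible laws, each with a positive continuous density and exponential tails.

Every deleted edge is replaced by a path of length three through the endpoints of its switch. So the tree has depth at most $C\log N$, and Lemma 5 gives $\mathbb E\operatorname{osc}\Phi\le C\log N$. By (3), this settles the case $\epsilon<1/N$.

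For $\epsilon\ge1/N$, let $s=\lceil\epsilon N\rceil$. Take the first $s$ blocks, or all blocks if there are fewer. Add the endpoints of their switches, and then all neighbors of the servers obtained. This gives a subtree $\mathcal U$ that contains the root and has at most $Cs$ vertices. By the heap ordering, every vertex is within distance $C\log(1/\epsilon)$ of $\mathcal U$.

Reveal the $Y_j$ for $j\in\mathcal U$ from the root outward. If the parent's value is in $[-1,1]$, then with probability at least $c$ so are all the children's values.

The rest of the tree consists of at most $Cs$ independent branches of depth at most $C\log(1/\epsilon)$. By Lemma 5 and Markov's inequality, each stays within $C\log(1/\epsilon)$ of its attachment value with probability at least $1/2$. Therefore

$$\mathbb P[\operatorname{osc}\Phi\le C\log(1/\epsilon)]\ge e^{-C\epsilon N},$$

and (3) completes the proof. ∎

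### C.2 The Free Surface of a Ring

**Lemma 6.** *For every base and $L\ge4$, the free surface of $\mathcal C_L$ satisfies:*

*(i) $\mathbb P[\operatorname{osc}\Phi>C(\sqrt{Lu}+u)]\le e^{-u}$ for all $u\ge1$;*

*(ii) $\mathbb P[\operatorname{osc}\Phi\le C\sqrt b]\ge e^{-CL/b}$ for all integers $1\le b\le L$.*

*Proof.* The servers of period $l$ meet $m_0+1$ consecutive types. The last of these is the first type of period $l+1$. Let $Y_l\in\mathbb R^{m_0}$ record their heights relative to the first, and let $X_l$ be the last coordinate of $Y_l$.

By (2), $H=\sum_lH_0(Y_l)$, where $H_0$ is convex and positively homogeneous. It is positive away from the origin, because each period is connected. The only constraint on the $Y_l$ is $\sum_lX_l=0$. We may therefore replace $H_0$ by $H_0-\vartheta X$ without changing the law of $\Phi$.

The values of $\vartheta$ for which $H_0-\vartheta X$ is positive away from the origin form a bounded open interval. At an endpoint this Lipschitz function vanishes on a ray, so by Fatou's lemma $\int e^{-H_0+\vartheta X}$ tends to infinity there. Choose $\vartheta$ to minimize this integral.

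Then $(Y_l)$ is an i.i.d. sequence conditioned on $\sum_lX_l=0$. Before conditioning, $\mathbb EX_l=0$, and $Y_l$ has a positive continuous log-concave density with exponential tails. Let $f_b$ be the unconditioned density of $X_1+\dots+X_b$. The local limit theorem gives

$$\sup f_b\le C/\sqrt b,\qquad f_b(0)\ge c/\sqrt b .$$

(i) Without conditioning, the bound follows from Bernstein's maximal inequality for the partial sums and a union bound on the $|Y_l|$. Under conditioning, the first $\lceil L/2\rceil$ steps have density at most $\sup f_{\lfloor L/2\rfloor}/f_L(0)\le C$ relative to their unconditioned law. The same holds for the last $\lceil L/2\rceil$ steps. Enlarging $C$ gives (i).

(ii) Let $\psi_b$ be the sub-density of $X_1+\dots+X_b$ on the event that all heights in these $b$ periods stay within $A\sqrt b$ of the start. This event is convex, and marginals of log-concave functions are log-concave (Prékopa's theorem). So $\psi_b$ is log-concave.

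By the central limit theorem and positivity, $f_b$ gives mass at least $2c$ to each of the intervals $\pm[2\sqrt b,3\sqrt b]$, for every $b$. For a large constant $A$, the unconditioned bound in (i) shows that $\psi_b$ gives each of them mass at least $c$. Log-concavity then yields $\psi_b\ge c/\sqrt b$ on $[-2\sqrt b,2\sqrt b]$.

Split the $L$ periods into $J=\lfloor L/b\rfloor$ runs with lengths in $[b,2b]$. Require the above event on each run, and require the $J-1$ intermediate endpoints to lie in $[-\sqrt b,\sqrt b]$. The conditional probability is at least

$$\frac{(2\sqrt b)^{J-1}\,(c/\sqrt{2b})^{J}}{f_L(0)}\ge e^{-CJ}.\qquad∎$$

### C.3 Proof of Proposition 5

Gluing at $j$ and $j'$ adds to $H$ the term

$$\mu_j(M_{j'}-M_j)^++\mu_{j'}(M_j-M_{j'})^+,$$

where the maxima refer to the original neighborhoods. The gluings form a tree on the rings, so $H$ vanishes only on constants and CRP holds.

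Use as coordinates the ring surfaces modulo constants and the offsets $M_{j'}-M_j$. This change of variables has constant Jacobian, and the density factorizes. Thus the rings carry independent free surfaces, and the offsets are independent two-sided exponential variables.

Let $L=N/k$ and $\xi=1/(\epsilon L^{3/2})$. Every petal has $\Theta(L)$ copies. If $\kappa=0$, regard the single ring as a petal.

Consider a family consisting of a heap subtree with at most $J$ hubs, their petals, and the offset to the parent of the subtree. By Lemma 5, Lemma 6(i) and a union bound, its mean oscillation is at most

$$C\Big(\log(2J)+\sqrt{L\log(2J)}\Big).\tag{8}$$

Also, after normalizing $\Phi$ at hub 1, the first $s$ hubs all have heights in $[-2,2]$ with probability at least $e^{-Cs}$. To see this, proceed from the root. Each hub has oscillation at most one with probability at least $c$. With probability at least $c$, its offset then places its gluing height in $[-1,1]$.

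**Case I ($\xi\ge k$, or $\kappa=0$ and $\xi\ge1$).** Here $\ell=L$. Apply (8) with $J=k$, or Lemma 6(i) directly if $\kappa=0$. This gives $\mathbb E\operatorname{osc}\Phi\le C(h_0+h_1)$, and the first bound in (3) applies.

**Case II ($\kappa\ge1$ and $1\le\xi<k$).** Again $\ell=L$. Confine the first $s=\lceil\kappa/\xi\rceil$ hubs as above. What remains is their $s$ petals and at most $s+1$ families, each with at most $C\xi$ hubs. These pieces are independent.

By (8) and Markov's inequality, with probability at least $1/2$ each piece has oscillation at most

$$C\Big(\log(2\xi)+\sqrt{L\log(2\xi)}\Big)\le C(h_0+h_1).$$

Since $s\le2k/\xi=2\epsilon N\sqrt\ell$, we obtain

$$\mathbb P[\operatorname{osc}\Phi\le C(h_0+h_1)]\ge e^{-C\epsilon N\sqrt\ell}.\tag{9}$$

**Case III ($\xi<1$).** Now $\ell=\epsilon^{-2/3}<L$. Confine all hubs, and require every petal offset to lie in $[-1,1]$. Apply Lemma 6(ii) to each petal, with $b$ the smaller of $\lceil\ell\rceil$ and its length. Then $\operatorname{osc}\Phi\le C\sqrt\ell$ with probability at least $e^{-CN/\ell}$. Since $N/\ell=\epsilon N\sqrt\ell$, (9) holds again.

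In Cases II and III, the second bound in (3) and the inequality $\sqrt\ell\le Ch_1$ complete the proof. ∎

## Appendix D: Proof of Theorem 3

Set $t=2q/\sigma^2$ and rescale time by $2/\sigma^2$. The model becomes

$$dt\in-\partial F(t)\,d\tau+\sqrt2\,dB$$

on $\mathbb R_+^m$, with normal reflection. For convex $F$, this equation has a unique solution (Cépa 1998). When $e^{-F}$ is integrable on the orthant, its normalization is the stationary density (Ambrosio et al. 2009). Thus $T^B=2\bar q/\sigma^2$ has the law of $T$ conditioned on $T\ge0$.

**Upper bounds.** Under CRP, the calculation in A.4 shows that

$$\int_{\mathbb R_+^m}e^{-F}=\frac{e^{-G(\epsilon)}}{\epsilon\Lambda}\int e^{-H}.$$

Differentiating the logarithm in $\epsilon$ gives $\Delta^B=G'(\epsilon)$. Since $G$ is concave and $G(0)=0$, we have $\Delta^B\le G(\epsilon)/\epsilon$. Propositions 4 and 5 now apply.

**Lower bounds.** Each function $M_j^+$ is submodular, so $F$ is submodular. The FKG inequality for densities states that increasing functions are then nonnegatively correlated under $e^{-F}$ (Karlin and Rinott 1980). Apply it to $\langle\lambda,T\rangle$ and $\mathbf 1\{T\ge0\}$, and use Lemma 1. This gives $\mathbb E\langle\lambda,T^B\rangle\ge Q-m$, that is,

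$$(1-\epsilon)\Delta^B\ge\Delta-m .$$

If $N$ and $1/\epsilon$ both exceed a large constant, Theorem 1 gives $\Delta\ge2m$. Hence $\Delta^B\ge\Delta/2$, and the lower bounds transfer.

It remains to treat bounded $1/\epsilon$, where $h_0+h_1$ is bounded. Given the other coordinates, the log-density of $T_i^B$ has slope at least $-\mu(\Gamma(i))$. Its density is therefore at most $\mu(\Gamma(i))$, and so $\mathbb ET_i^B\ge1/(2\mu(\Gamma(i)))$. Half of the types have bounded degree. Hence $\Delta^B\ge cN-1/\epsilon\ge cN/2$ for large $N$. ∎
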